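# The variety of rates for the diffusion parameter of discretely observed diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract** A scalar diffusion with drift $\mu U$ and diffusion coefficient $\sqrt\sigma V$ is observed at $n$ times with step $h_n\to0$. The best rate for $\mu$ is known to depend on the growth $\beta_n$ of the information, whereas $\sqrt n$ serves as the benchmark for $\sigma$. We show that $\sigma$ has its own variety of rates, and determine its range. For measurable coefficients and arbitrary long-time behaviour, no estimator of $\sigma$ is faster than $\sqrt{n+\beta_n}$. This follows from a Hellinger inequality with a universal constant. The bound is attained in models with a smooth drift of at most linear growth, where $\sigma$ can be estimated even at an exponential rate. In other models $\sqrt n$ is out of reach. For $h_n=n^{-\nu}$, the optimal exponents that occur form exactly the interval $[\nu/2,\infty]$.

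**Keywords** Non-ergodic diffusions · Discrete observations · Diffusion parameter · Optimal rates · Hellinger distance

## 1 Introduction

### 1.1 Model

Let $X$ be a weak solution of the scalar equation

$$X_0=0,\qquad \mathrm dX_t=\mu U(X_t)\,\mathrm dt+\sqrt\sigma\,V(X_t)\,\mathrm dW_t. \tag{1}$$

Here $U$ and $V$ are known Borel functions, and $\vartheta=(\mu,\sigma)$ ranges over a compact rectangle $\Theta=\Xi\times\Pi\subset\mathbb R\times(0,\infty)$. The true value $\vartheta_0=(\mu_0,\sigma_0)$ is an interior point. The data are the values of $X$ at $t_i=ih_n$, $0\le i\le n$. We write $P^n_\vartheta$ for their law and $T_n=nh_n$. We require

$$v_*:=\inf_{x\in\mathbb R}|V(x)|>0, \tag{2}$$

and we put

$$S(x):=\frac{U^2(x)}{V^2(x)},\qquad I_n:=\int_0^{T_n}S(X_t)\,\mathrm dt .$$

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constant factors. We write $H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$, and $\mathrm{KL}$ for relative entropy. Recall that $\|P-Q\|_{\rm TV}\le H(P,Q)\le \mathrm{KL}(P|Q)^{1/2}$.

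### 1.2 Rates for the diffusion parameter in non-ergodic models

The observed information about $\mu$ in the continuous path is $I_n/\sigma$. Shimizu (2012a) classified the models (1) by the order $\beta_n$ of $I_n$ and of weighted versions of it. In his examples $\beta_n$ is a power of $T_n$ or is exponential in $T_n$, and the rate for $\mu$ varies accordingly.

For $\sigma$, the known optimal rates are all the same. Under smoothness conditions the rate is $\sqrt n$ on a fixed interval (Dohnal 1987; Gobet 2001) and in ergodic models (Gobet 2002). It is also $\sqrt n$ for the non-recurrent Ornstein–Uhlenbeck process (Shimizu 2012b). Jacod (2006) attained $\sqrt n$ without recurrence, under an identifiability condition. The estimators of Shimizu (2012a) are never faster than $\sqrt n$. In his growth models they converge at the rates $\sqrt{T_n^\alpha/h_n}$ with $0\le\alpha<1$, because of the weights in the contrast function. Rates above $\sqrt n$ are known for non-regular parameters, such as the location of a discontinuity of $V$ (Brutsche et al. 2026), but $\sigma$ is a plain scale factor.

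This leads to a question which, to our knowledge, has not been raised: *does the variety of rates extend to $\sigma$, and if so, how far?* Comparison with continuous observation gives no answer, since the path laws for different $\sigma$ are singular. We prove the following.

- If $I_n/\beta_n$ is tight, then no estimator of $\sigma$ is faster than $\sqrt{n+\beta_n}$. No smoothness, moment or recurrence condition is needed.
- The term $\beta_n$ is necessary. In oscillating versions of Shimizu's polynomial and exponential growth models, both $\mu$ and $\sigma$ can be estimated at the rate $\sqrt{\beta_n}$.
- The rate $h_n^{-1/2}$ is always available. Each of the slow rates $\sqrt{T_n^\alpha/h_n}$ is, in polynomial order, the best possible in some model.

The closest earlier result to our main inequality is that of Ren and Wang (2023, Theorem 3.1). They bound the relative entropy between transition laws with different diffusion coefficients. Their constants depend on global ellipticity and Lipschitz bounds. Ours is universal, and the drift enters only through the law of $I_n$.

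Like them, we use the entropy computation of Bogachev et al. (2016) away from time zero, and control Fisher information by a difference of entropies. The idea of pricing a time change by entropy production comes from stochastic thermodynamics; see Dechant and Sasa (2020) and Nishiyama and Hasegawa (2025). The new steps are a coefficient-free entropy estimate that telescopes along the sample, and a change of measure that replaces moments of $I_n$ by tightness.

Section 2 defines attainable rates and introduces two classes of models. Section 3 states the general bounds, and Sect. 4 shows that they are sharp. Section 5 contains concluding remarks. The proofs are in Sect. 6, with an approximation argument in Appendix A.

## 2 Attainable rates and two classes of diffusions

To exclude superefficiency, we ask for local uniformity in the parameter.

**Definition 1** A sequence $\rho_n\to\infty$ is *attainable* if there are estimators $\hat\sigma_n$ with the following property. For each $\eta>0$ there is $K>0$ such that

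$$\limsup_{n\to\infty}P_{\vartheta_n}\big(\rho_n|\hat\sigma_n-\sigma_n|>K\big)\le\eta$$

for every sequence $\vartheta_n=(\mu_n,\sigma_n)=\vartheta_0+O(1/\rho_n)$. An attainable $\rho_n$ is *optimal* if every attainable sequence is $O(\rho_n)$. The *optimal exponent* of the model at $\vartheta_0$ is

$$\xi^*:=\sup\{\xi>0:\ n^\xi\text{ is attainable}\}.$$

In both examples below, $V\equiv1$ and $\Xi\subset(0,\infty)$.

**Example 1** (Oscillating growth models) Fix $\kappa\in(0,1]$. Let $\chi:\mathbb R\to[0,1/2]$ be smooth and $4$-periodic, with $\chi=0$ on $[0,1]$ and $\chi=1/2$ on $[2,3]$. Let $U$ be smooth and positive, with $U=1$ on $(-\infty,0]$ and

$$U(x)=x^\kappa\Big\{1+\chi(\log x)\cos\frac{x^{1+\kappa}}{1+\kappa}\Big\},\qquad x\ge1 .$$

Thus zones where $U(x)=x^\kappa$ alternate with zones where $U$ oscillates around $x^\kappa$. The growth is at most linear, so there is no explosion.

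**Example 2** (Models with traps) Let $h_n=n^{-\nu}$ with $\nu\in(0,1)$, and fix $\alpha\in[0,1)$. Put $n_j=2^{j!}$. For $j\ge3$, define $x_j$ and $L_j>2$ by

$$x_j=n_{j-1}T_{n_j}^\alpha,\qquad \exp(L_j^2-2L_j)=n_j^2\,T_{n_j}.$$

In the coordinate $z=n_j(x-x_j)$, the $j$th *trap* is the interval $-L_j\le z\le2L_j$. On it we set

$$U(x)=\begin{cases}-n_jz,&|z|\le L_j,\\ n_jL_j,&L_j<z\le2L_j.\end{cases}$$

Outside the traps, $U=1$. Since $L_j^2\asymp\log n_j$, the traps have finite total length. There is no explosion, because it would require crossing infinitely many unit intervals on which $U=1$.

## 3 Bounds for the rate of convergence

### 3.1 Assumptions

**Assumption 1** *The functions $U$ and $V$ are locally bounded, (2) holds, and the solution of (1) does not explode for any $\vartheta\in\Theta$.*

**Assumption 2** *$h_n\to0$ and $T_n\to\infty$.*

Under Assumption 1, a weak solution exists and is unique in law; see Karatzas and Shreve (1991, Sect. 5.5). We put $v^*:=\sup_{|x|\le1}|V(x)|$.

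### 3.2 An inequality for the Hellinger distance

**Theorem 1** *Suppose Assumption 1. Let $\vartheta=(\mu,\sigma)$ and $\vartheta'=(\mu',(1+\delta)\sigma)$ belong to $\Theta$, with $|\delta|\le1/4$ and $\sigma h_n(v^*)^2\le1$. Put $\varepsilon^2=\{(\mu-\mu')^2+\delta^2\mu^2\}/\sigma$. Then*

$$H^2(P^n_\vartheta,P^n_{\vartheta'})\le C\Big\{\delta^2\Big(n+\log\frac{v^*}{v_*}\Big)+E_\vartheta\big[1\wedge\varepsilon^2I_n\big]\Big\}, \tag{3}$$

*where $C$ is a universal constant.*

### 3.3 The range of attainable rates

**Theorem 2** *Suppose Assumptions 1 and 2.*

(i) *If $I_n/\beta_n$ is tight under $P_{\vartheta_0}$, then every attainable rate is $O(\sqrt{n+\beta_n})$. This remains true when $\mu_0$ is known.*

(ii) *The rate $h_n^{-1/2}$ is attainable.*

Part (ii) is elementary and uses only the observations in $[0,1]$. It is included to fix the lower end of the range.

**Remark 1** If $\beta_n=O(n)$, then $\sqrt n$ cannot be improved, however irregular $U$ and $V$ are. This covers the unweighted Case 1 of Shimizu (2012a), where $\beta_n=O(T_n)$. In particular, it gives the lower bound for the $\sigma$-component in his null-recurrent example.

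**Remark 2** Condition (2) cannot be dropped. Take $U=0$, so that $I_n=0$, and take $X_0=1$ and $V(x)=x\sqrt{1\vee\log(1/x)}$ on $(0,\infty)$. The positive local martingale $X$ tends to $0$. Hence $Y=-\log X$ eventually satisfies

$$\mathrm d\log Y=\tfrac\sigma2(1-1/Y)\,\mathrm dt-\sqrt{\sigma/Y}\,\mathrm dW,$$

and $\log Y_t-\sigma t/2$ converges. Twice the slope of $\log Y$ over the last unit of time then estimates $\sigma$ with error $O_P(e^{-\sigma T_n/4})$.

## 4 Examples

We return to the models of Sect. 2, under Assumption 2.

### 4.1 Oscillating growth models

The wavelength of $U$ near $x$ is of order $x^{-\kappa}$. This is also the distance over which drift and noise have comparable effects. The mean speed in an oscillating zone therefore depends on $\sigma$, and a mean speed can be measured very accurately.

For $u\in[0,1/2]$ and $\omega>0$, put

$$M_u(\omega)=\sum_{j=0}^\infty\binom{2j}{j}\Big(\frac u2\Big)^{2j}\prod_{l=1}^j\frac{\omega^2}{\omega^2+l^2}.$$

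Then $M_0=1$, and $\partial_\omega M_u>0$ for $u>0$. The number $\mu/M_u(2\mu/\sigma)$ is Stratonovich's mean velocity in a tilted cosine potential; see Risken (1989, Chap. 11). Define

$$\Lambda(\vartheta)=\frac{4\mu}{\int_0^4M_{\chi(t)}(2\mu/\sigma)\,\mathrm dt},\qquad
\beta_n(\vartheta)=\begin{cases}T_n^{(1+\kappa)/(1-\kappa)},&\kappa<1,\\ e^{2\Lambda(\vartheta)T_n},&\kappa=1.\end{cases}$$

Let $z$ be the largest number of the form $e^{4j}$, $j=0,1,\dots$, with $e^3z\le X_{T_n}$. Consider the zones $Z_0=[z,ez]$ and $Z_1=[e^2z,e^3z]$. For $l=0,1$, let $s_l<s_l'$ be the first and last observation times at which $X\in Z_l$, and put

$$\hat v_l=\frac1{s'_l-s_l}\int_{X_{s_l}}^{X_{s'_l}}x^{-\kappa}\,\mathrm dx .$$

Each $\hat v_l$ is a trajectory-fitting estimator in the sense of Kasonga (1990), based on one long step. We define

$$\hat\vartheta_n\in\arg\min_{\vartheta\in\Theta}\Big\{(\hat v_0-\mu)^2+\Big(\hat v_1-\frac{\mu}{M_{1/2}(2\mu/\sigma)}\Big)^2\Big\}.$$

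If $z$ or one of the pairs $s_l<s_l'$ does not exist, $\hat\vartheta_n$ is arbitrary.

**Theorem 3** *In Example 1,*

$$\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\vartheta\in\Theta}P_\vartheta\Big(\frac{I_n}{\beta_n(\vartheta)}+\frac{\beta_n(\vartheta)}{I_n}+\sqrt{\beta_n(\vartheta)}\,|\hat\vartheta_n-\vartheta|>K\Big)=0 .$$

*The rate $\sqrt{\beta_n(\vartheta_0)}$ is attainable for $\sigma$, and it is optimal whenever $n=O(\beta_n(\vartheta_0))$.*

For $\kappa=1$ and $h_n=n^{-\nu}$, the optimal rate for $\sigma$ is thus $\exp\{\Lambda(\vartheta_0)n^{1-\nu}\}$.

**Remark 3** The derivative $U'$ is unbounded here, and it has to be. For Lipschitz $U$ and constant $V$, the bound of Ren and Wang (2023) gives relative entropy $O(\delta^2)$ per observation when only $\sigma$ is changed. No rate above $\sqrt n$ is then possible.

### 4.2 Models with traps

Inside a trap the process mixes between two observations. Those observations then carry almost no information about the speed of the clock, that is, about a common factor of $\mu$ and $\sigma$.

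**Theorem 4** *In Example 2 with $\vartheta_0=(1,1)$, the optimal exponent is that of $\sqrt{T_n^\alpha/h_n}$:*

$$\xi^*=\frac{\nu+\alpha(1-\nu)}2 .$$

### 4.3 The set of optimal exponents

**Corollary 1** *Let $h_n=n^{-\nu}$ with $\nu\in(0,1)$. The optimal exponents of the models satisfying Assumption 1 form exactly the interval $[\nu/2,\infty]$. Every value occurs with $V\equiv1$.*

Indeed, Theorem 2(ii) gives $\xi^*\ge\nu/2$, and Theorem 4 gives every value in $[\nu/2,1/2)$. Theorem 3 with $\kappa<1$ gives $\xi^*=(1-\nu)(1+\kappa)/\{2(1-\kappa)\}$ whenever this number is at least $1/2$, which covers $[1/2,\infty)$. With $\kappa=1$ it gives $\xi^*=\infty$.

## 5 Concluding remarks

The quantity $I_n$ was introduced to describe the rate for $\mu$. We have shown that it also limits the rate for $\sigma$, and that the limit is reached. For this purpose the relevant comparison is between $\beta_n$ and $n$, rather than between $\beta_n$ and $T_n$.

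Shimizu (2012a, Sect. 5) asks for a contrast function that is always rate-optimal. Corollary 1 shows that, on the full class (1), such a contrast cannot be built around $\sqrt n$ as the target rate for $\sigma$.

We have determined the range of the rates, not the optimal rate of each model. The order of $I_n$ alone does not determine the latter: Example 1 with $\kappa=1$ and the non-recurrent Ornstein–Uhlenbeck process both have exponential information. Theorem 4 identifies only the polynomial order, and its lower bound is obtained along a subsequence and uses that $\mu$ is unknown. Finally, Lemma 2 below relies on the state space being one-dimensional.

## 6 Proofs

We write $h=h_n$ and $T=T_n$, and $\tau_x$ for the hitting time of $x$.

### 6.1 Auxiliary results

**Lemma 1** *If $\rho_n$ is attainable, there is $K>0$ such that $\liminf_n\|P^n_{\vartheta_0}-P^n_{\vartheta_n}\|_{\rm TV}\ge1/3$ whenever $\vartheta_n=\vartheta_0+O(1/\rho_n)$ and $\sigma_n=\sigma_0+3K/\rho_n$.*

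*Proof* Take $\eta=1/3$ in Definition 1 and consider the event $\{\rho_n|\hat\sigma_n-\sigma_0|\le K\}$. □

For the next two lemmas, fix $x\in\mathbb R$, a function $a\in C_b^\infty(\mathbb R)$ with $\inf a>0$, and $c\in C_b^\infty([0,h]\times\mathbb R)$. Let

$$Y_0=x,\qquad \mathrm dY_t=c(t,Y_t)\,\mathrm dt+\sqrt{a(Y_t)}\,\mathrm dW_t,$$

and let $p_t$ be the density of $Y_t$. We assume that $p$ is *regular*. This means that, for $t$ in compact subsets of $(0,h]$, the function $\log p_t(y)$ is smooth in $(t,y)$, it and its derivatives grow at most polynomially in $y$, and $p_t$ has Gaussian tails. Regularity justifies all differentiations and integrations by parts below.

Transition densities of time-homogeneous diffusions with such coefficients are regular, also after killing at a rate $k\in C_b^\infty$. Indeed, the change of variable $\int a^{-1/2}$ gives a unit diffusion coefficient and a drift $b_1\in C_b^\infty$. In that variable the density is

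$$\frac{1}{\sqrt{2\pi t}}\exp\Big\{-\frac{(y-x)^2}{2t}+\int_x^yb_1\Big\}\;E\exp\Big\{-t\int_0^1\Upsilon\big(x+u(y-x)+\sqrt t\,B_u\big)\mathrm du\Big\},$$

where $B$ is a Brownian bridge and $\Upsilon=(b_1^2+b_1')/2+k$; cf. Dacunha-Castelle and Florens-Zmirou (1986).

Put $m(\mathrm dy)=\mathrm dy/a(y)$ and $q_t=ap_t$, so that $q_t$ is the density with respect to $m$. Let

$$g_t=(\log q_t)',\qquad J_t=E[(ag_t^2)(Y_t)]=\int\frac{(q_t')^2}{q_t}\,\mathrm dy,\qquad \mathcal E=E\int_0^h\frac{c^2}{a}(t,Y_t)\,\mathrm dt .$$

The forward equation reads

$$\partial_tp=-\big[p\,(c-ag/2)\big]'. \tag{4}$$

Define $r(y)>0$ by

$$r(y)\,m\big([y-r(y),y+r(y)]\big)=h. \tag{5}$$

This scale is of the type known in Sturm–Liouville theory as Otelbaev's function. It is $1$-Lipschitz, because the interval with centre $y'$ and radius $r(y)+|y-y'|$ contains the interval in (5).

**Lemma 2** *We have*

$$\int_{h/2}^hJ_t\,\mathrm dt\le37+10\,\mathcal E+8\big\{\log r(x)-E\log r(Y_h)\big\}.$$

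*Proof* Let $\mathcal H_t=E\log q_t(Y_t)$. By (4),

$$\mathcal H_t'=E[cg]-J_t/2\le E[c^2/a]-J_t/4 .$$

Hence, for $0<s<h$,

$$\frac14\int_s^hJ_t\,\mathrm dt\le\mathcal H_s-\mathcal H_h+\mathcal E. \tag{6}$$

Put $R(y)=r(x)+|y-x|$, so that $r\le R$.

*Step 1: displacement.* We claim that

$$E\log\{R(Y_t)/r(x)\}\le\mathcal E/2+\log5,\qquad t\le h. \tag{7}$$

Write $r=r(x)$, and let $E^0$ refer to the process with $c=0$. By (5) and symmetry, we may assume $m([x,x+r])\ge h/(2r)$. The function $f(y)=2\int_x^{x+r}(y-z)^+m(\mathrm dz)$ satisfies $af''/2\le1$ and $f(y)\ge(h/r)(y-x-r)^+$. Itô's formula gives $E^0f(Y_t)\le h$, and so $E^0(Y_t-x)^+\le2r$.

Since $Y$ is a martingale when $c=0$, we get $E^0|Y_t-x|\le4r$, that is, $E^0R(Y_t)\le5r$. The relative entropy of the law of $Y$ with respect to the driftless law is $\mathcal E/2$. Now (7) follows from the inequality $E\zeta\le\mathrm{KL}+\log E^0e^\zeta$.

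*Step 2: an upper bound for $\mathcal H_s$.* The Cauchy–Schwarz inequality applied to $(\sqrt{q_s})'$ gives

$$q_s(y)\le2q_s(z)+|y-z|J_s/2 .$$

Average over $|z-y|\le r(y)$ with respect to $m$. Using (5) and $\int q_s\,\mathrm dm=1$, we obtain

$$q_s(y)\le\frac{r(y)}h\Big(2+\frac{hJ_s}2\Big).$$

By $r\le R$ and (7),

$$\mathcal H_s\le\log\frac{r(x)}h+\frac{\mathcal E}2+\log5+\log\Big(2+\frac{hJ_s}2\Big). \tag{8}$$

*Step 3: a lower bound for $\mathcal H_h$.* If $|z-y|\le r(y)/2$, then $r(y)\le2r(z)$, $|z-y|\le r(z)$ and $R(z)\le\frac32R(y)$. By Fubini's theorem and (5),

$$\int\frac{r^2}{R^2}\,\mathrm dm=\iint_{|z-y|\le r(y)/2}\frac{r(y)}{R(y)^2}\,\mathrm dz\,m(\mathrm dy)\le\frac92\int\frac{h\,\mathrm dz}{R(z)^2}=\frac{9h}{r(x)} .$$

Thus $w(y)=r(x)r(y)^2/\{hR(y)^2\}$ satisfies $\int w\,\mathrm dm\le9$. Jensen's inequality gives $E\log(w/q_h)(Y_h)\le\log9$. Together with (7), this yields

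$$\mathcal H_h\ge2E\log r(Y_h)-\log\{h\,r(x)\}-\mathcal E-2\log5-\log9. \tag{9}$$

*Step 4: conclusion.* Put

$$A=2\{\log r(x)-E\log r(Y_h)\}+\tfrac52\mathcal E+\log1125,\qquad \phi(s)=\tfrac14\int_s^hJ_t\,\mathrm dt-A .$$

By (6), (8) and (9), we have $e^{\phi}\le2-2h\phi'$ on $(0,h)$. Suppose that $\phi(h/2)\ge\log4$. Since $\phi$ decreases, $e^\phi\ge4$ on $(0,h/2]$, and hence $(e^{-\phi})'\ge1/(4h)$ there. Integration gives $e^{-\phi(h/2)}\ge1/8$. So $\phi(h/2)\le\log8$ in every case. The lemma follows, because $4\log9000<37$. □

The computation in the next proof is that of Bogachev et al. (2016), specialized to proportional diffusion coefficients.

**Lemma 3** *Let $\tilde b\in C_b^\infty$ and $|\delta|\le1/4$. Let $\pi$ be the law at time $(1+\delta)h$ of the diffusion with generator $\frac a2\partial^2+\tilde b\,\partial$ started at $x$. Put $\lambda_t=1$ for $t\le h/2$ and $\lambda_t=1+2\delta$ for $t>h/2$. Then*

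$$\mathrm{KL}(p_h|\pi)\le2E\int_0^h\frac{(c-\lambda_t\tilde b)^2}{a}(t,Y_t)\,\mathrm dt+2\delta^2\int_{h/2}^hJ_t\,\mathrm dt .$$

*Proof* Let $\tilde p_t$ be the density of that diffusion at time $\int_0^t\lambda_s\,\mathrm ds$. Then $\tilde p_h$ is the density of $\pi$. By Girsanov's theorem,

$$\mathrm{KL}(p_{h/2}|\tilde p_{h/2})\le\frac12E\int_0^{h/2}\frac{(c-\tilde b)^2}a\,\mathrm dt .$$

For $t>h/2$, put $\lambda=1+2\delta\ge1/2$ and $D=(\log(p_t/\tilde p_t))'$. Then $\partial_t\tilde p=-\lambda[\tilde p\{\tilde b-a(g-D)/2\}]'$. Combining this with (4) and integrating by parts, we find

$$\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(p_t|\tilde p_t)=E\Big[(c-\lambda\tilde b+\delta ag)D-\frac\lambda2aD^2\Big]\le\frac1{2\lambda}E\frac{(c-\lambda\tilde b+\delta ag)^2}{a}.$$

The last term is at most $2E[(c-\lambda\tilde b)^2/a]+2\delta^2J_t$. □

The last lemma is the classical Green function bound. In either example of Sect. 2, put $\omega=2\mu/\sigma$. For $f$ bounded on every half-line $(-\infty,x]$, define

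$$\mathcal Kf(x)=\frac2\sigma\int_{-\infty}^xf(y)\exp\Big(-\omega\int_y^xU\Big)\mathrm dy .$$

Then $\frac\sigma2(\mathcal Kf)'+\mu U\mathcal Kf=f$ almost everywhere.

**Lemma 4** *For $f\ge0$ and $0\le x<x'$, we have $E_\vartheta\int_{\tau_x}^{\tau_{x'}}f(X_t)\,\mathrm dt\le\int_x^{x'}\mathcal Kf$.*

*Proof* Apply Itô's formula to $y\mapsto\int_y^{x'}\mathcal Kf$, which is nonnegative for $y\le x'$. Then localize and use monotone convergence. □

### 6.2 Proofs of main results

#### 6.2.1 Proof of Theorem 1

By Appendix A, it suffices to treat $U,V\in C_b^\infty$ with $V\ge v_*$ everywhere and $V\le v^*$ on $[-3/4,3/4]$. Put $a=\sigma V^2$, $b=\mu U$ and $k=\varepsilon^2S$.

We first discount the paths on which $I_n$ is large. Define a law $Q$ on $C[0,T]$ by

$$\frac{\mathrm dQ}{\mathrm dP_\vartheta}=\exp(F-\varepsilon^2I_n),\qquad F=-\log E_\vartheta e^{-\varepsilon^2I_n}.$$

Let $\psi(t,x)=E_\vartheta[\exp(-\int_t^Tk(X_s)\,\mathrm ds)\mid X_t=x]$. This function is smooth, has bounded derivatives and is bounded away from zero. Under $Q$, the process $X$ is a diffusion with the same $a$ and with drift $c=b+a\,\partial_x\log\psi$. Its transition densities are killed transition densities multiplied by a ratio of values of $\psi$, so they are regular. Moreover,

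$$F=\mathrm{KL}(Q|P_\vartheta)+\varepsilon^2E_QI_n=E_Q\int_0^T\Big\{\frac{(c-b)^2}{2a}+k\Big\}\mathrm dt. \tag{10}$$

In particular, the law $Q^n$ of the sample satisfies $\mathrm{KL}(Q^n|P^n_\vartheta)\le F$.

Put $\tilde b=\mu'U/(1+\delta)$. The generator under $\vartheta'$ is $(1+\delta)(\frac a2\partial^2+\tilde b\,\partial)$, so the one-step transition law under $\vartheta'$ is the law $\pi$ of Lemma 3. Apply the chain rule for relative entropy, and use Lemmas 2 and 3 on each sampling interval. The terms containing $\log r$ telescope. With $\lambda_t$ extended periodically, we obtain

$$\mathrm{KL}(Q^n|P^n_{\vartheta'})\le2E_Q\int_0^T\frac{(c-\lambda_t\tilde b)^2}a\,\mathrm dt+2\delta^2\Big\{37n+10E_Q\int_0^T\frac{c^2}a\,\mathrm dt+8E_Q\log\frac{r(0)}{r(X_T)}\Big\}.$$

By (5), $r\ge v_*\sqrt{\sigma h/2}$ everywhere. Also $r(0)\le v^*\sqrt{\sigma h/2}$, because the latter number is below $3/4$. Since $|\lambda_t/(1+\delta)-1|\le4|\delta|/3$, we have

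$$(b-\lambda_t\tilde b)^2/a\le4k,\qquad \delta^2b^2/a\le k .$$

Writing $c=(c-b)+b$ and using (10), we conclude that

$$\mathrm{KL}(Q^n|P^n_{\vartheta'})\le56F+74\delta^2n+16\delta^2\log(v^*/v_*).$$

The triangle inequality for $H$ gives

$$H^2(P^n_\vartheta,P^n_{\vartheta'})\le114F+148\,\delta^2\{n+\log(v^*/v_*)\}.$$

Let $y=E_\vartheta[1\wedge\varepsilon^2I_n]$. If $y\le1/2$, then $F\le-\log(1-y)\le2y$. Otherwise $H^2\le2\le4y$. This proves (3). □

#### 6.2.2 Proof of Theorem 2

(i) Suppose that $\rho_n$ is attainable and that $\rho_n^2/(n+\beta_n)\to\infty$ along a subsequence. Take $\vartheta_n=(\mu_0,\sigma_0+3K/\rho_n)$, with $K$ from Lemma 1. Along the subsequence, $n/\rho_n^2\to0$ and $I_n/\rho_n^2\to0$ in probability. Theorem 1 gives $H(P^n_{\vartheta_0},P^n_{\vartheta_n})\to0$, which contradicts Lemma 1.

(ii) Let $\mathrm dY=V(Y)\,\mathrm dW$ with $Y_0=x$, and let $\zeta$ denote the exit time from $(x-1,x+1)$. Put

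$$f(x,t)=E(Y_{t\wedge\zeta}-x)^2=\int_0^tE[V^2(Y_s);\,s<\zeta]\,\mathrm ds .$$

Let $\hat\sigma_n$ minimize $|G_n|$ over $\Pi$, where

$$G_n(\sigma)=\sum_{1\le i\le1/h}\big\{(X_{t_i}-X_{t_{i-1}})^2\wedge1-f(X_{t_{i-1}},\sigma h)\big\}.$$

Fix $R>0$. The following estimates are uniform in $\vartheta\in\Theta$ and in starting points $|x|\le R$. The Burkholder–Davis–Gundy inequality gives $E(X_{h\wedge\zeta}-x)^4=O(h^2)$, with or without drift. Hence $P(\zeta\le h)=O(h^2)$. The Girsanov density with respect to the driftless process, stopped at $h\wedge\zeta$, is $1+O(\sqrt h)$ in $L^2$.

Therefore, at the true $\sigma$ and on $\{|X_{t_{i-1}}|\le R\}$, the $i$th summand has conditional mean $O(h^{3/2})$ and conditional second moment $O(h^2)$. On $\{\sup_{t\le1}|X_t|<R\}$ it follows that $G_n=O_P(\sqrt h)$ at the true $\sigma$. On the same event, $G_n'\le-v_*^2/2$ almost everywhere for large $n$. So the estimation error there is $O_P(\sqrt h)$.

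Finally, if $\vartheta_n\to\vartheta_0$, a linear time change and Girsanov's theorem give

$$\limsup_nP_{\vartheta_n}\Big(\sup_{t\le1}|X_t|\ge R\Big)\le P_{\vartheta_0}\Big(\sup_{t\le2}|X_t|\ge R\Big).$$

The right side tends to $0$ as $R\to\infty$. □

#### 6.2.3 Proof of Theorem 3

All estimates are uniform in $\vartheta\in\Theta$. Write $\bar x=x\vee1$, so that $U(x)\asymp\bar x^\kappa$. For every real $p$,

$$|f(x)|\lesssim\bar x^{\,p}\quad\Longrightarrow\quad|\mathcal Kf(x)|\lesssim\bar x^{\,p-\kappa}. \tag{11}$$

This is clear for $x\le2$, and for $x>2$ it follows by splitting the integral at $x/2$. Put $\Phi(x)=\int_0^x\mathcal K1$. Then $\Phi'(x)\asymp\bar x^{-\kappa}$, and

$$N_t=\Phi(X_t)-t$$

is a martingale with $\mathrm d\langle N\rangle_t=\sigma\Phi'(X_t)^2\,\mathrm dt$. By Lemma 4 and (11),

$$E_\vartheta\big[\langle N\rangle_{\tau_{x'}}-\langle N\rangle_{\tau_x}\big]\lesssim\int_x^{x'}\bar y^{-3\kappa}\,\mathrm dy. \tag{12}$$

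*Step 1: expansion of $\Phi$.* We show that, for $x,x'\ge z\ge1$,

$$\Phi(x')-\Phi(x)=\frac1\mu\int_x^{x'}M_{\chi(\log y)}(\omega)\,y^{-\kappa}\,\mathrm dy+O(z^{-2\kappa}). \tag{13}$$

The function

$$\varphi(y,u)=\frac2\sigma\int_0^\infty\exp\big\{-\omega\big(s+u\sin y-u\sin(y-s)\big)\big\}\,\mathrm ds$$

is smooth and $2\pi$-periodic in $y$, and it solves $\frac\sigma2\partial_y\varphi+\mu(1+u\cos y)\varphi=1$. Since $\sin y-\sin(y-s)=2\sin(s/2)\cos(y-s/2)$, its mean over a period is

$$\frac2\sigma\int_0^\infty e^{-\omega s}\sum_{j\ge0}\frac{\{\omega u\sin(s/2)\}^{2j}}{(j!)^2}\,\mathrm ds=\frac{M_u(\omega)}\mu .$$

Here we used

$$\int_0^\infty\omega e^{-\omega s}\sin^{2j}(s/2)\,\mathrm ds=\frac{(2j)!}{4^j\prod_{l=1}^j(\omega^2+l^2)},$$

which follows by induction, integrating by parts twice.

Let $G(x)=x^{1+\kappa}/(1+\kappa)$. Using a fixed cutoff, choose a smooth $f$ that vanishes on $(-\infty,0]$ and equals $x^{-\kappa}\varphi(G(x),\chi(\log x))$ for $x\ge1$. Differentiation gives

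$$\tfrac\sigma2f'+\mu Uf=1+O(\bar x^{-1-\kappa}).$$

Applying $\mathcal K$ and (11), we get $\Phi'=f+O(\bar x^{-1-2\kappa})$.

Next, $\varphi_1(y,u)=\int_0^y\{\varphi(s,u)-M_u(\omega)/\mu\}\,\mathrm ds$ is periodic in $y$. For $x\ge1$,

$$\frac{\mathrm d}{\mathrm dx}\big[x^{-2\kappa}\varphi_1(G(x),\chi(\log x))\big]=f(x)-\frac{M_{\chi(\log x)}(\omega)}{\mu x^\kappa}+O(x^{-1-2\kappa}).$$

Integration proves (13).

*Step 2: growth of $X$ and $I_n$.* Put $y_n=\beta_n(\vartheta)^{1/(1+\kappa)}$.

If $\kappa=1$, then (12) gives $\sup_t|N_t|=O_P(1)$, and (13) gives $\Phi(x)=\Lambda^{-1}\log x+O(1)$ for $x\ge1$. Hence $\sup_t|\log\bar X_t-\Lambda t|=O_P(1)$.

If $\kappa<1$, then $\sup_{t\le T}|N_t|=O_P(\sqrt T)$, because $\Phi'$ is bounded. Also $\Phi(x)\asymp x^{1-\kappa}$ for $x\ge1$. So, with probability tending to one, $X_t\lesssim y_n$ on $[0,T]$ and $X_t\asymp y_n$ on $[T/2,T]$.

In both cases, the assertions about $I_n$ follow from $U^2\asymp\bar x^{2\kappa}$. Moreover, given $\eta>0$, there is $K$ such that, for large $n$,

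$$z\ge y_n/K\quad\text{and}\quad\sup_{t\le T}X_t<Ky_n \tag{14}$$

with probability at least $1-\eta$. Here $z$ is the level used in the estimator.

*Step 3: the two speeds.* Let $\Omega_n$ be the oscillation of $N$ on $[\tau_{y_n/K},\tau_{Ky_n}]$. By (12) and Doob's inequality,

$$\Omega_n=O_P\big(y_n^{(1-3\kappa)/2}\big)=O_P\big(y_n^{1-\kappa}\beta_n^{-1/2}\big).$$

Work on the event (14). Write $Z_l=[y,ey]$ and $D=\Phi(ey)-\Phi(y)\asymp y_n^{1-\kappa}$. For $t\in[\tau_y,T]$,

$$|\Phi(X_t)-\Phi(y)-(t-\tau_y)|\le\Omega_n .$$

Since $X_T\ge ey$, we have $T\ge\tau_y+D-\Omega_n$. It follows that $X_t\in Z_l$ throughout $[\tau_y+\Omega_n,\tau_y+D-\Omega_n]$. Outside an event of vanishing probability, therefore,

$$s_l'-s_l\ge D-2\Omega_n-2h\ge D/2 .$$

On $Z_l$ we have $\chi(\log x)=l/2$, so (13) yields

$$\frac{M_{l/2}(\omega)}\mu\,\hat v_l=1+O\Big(\frac{\Omega_n+y_n^{-2\kappa}}{D}\Big)=1+O_P(\beta_n^{-1/2}).$$

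The map $\vartheta\mapsto(\mu,\mu/M_{1/2}(2\mu/\sigma))$ on $\Theta$ has a Lipschitz inverse, because $\partial_\omega M_{1/2}>0$. Hence $\hat\vartheta_n-\vartheta=O_P(\beta_n^{-1/2})$.

Finally, $\Lambda$ is smooth. Thus $\beta_n(\vartheta_n)/\beta_n(\vartheta_0)\to1$ whenever $\vartheta_n=\vartheta_0+O(\beta_n(\vartheta_0)^{-1/2})$. This gives attainability, and Theorem 2(i) gives optimality. □

#### 6.2.4 Proof of Theorem 4

*Step 1: hitting times.* The integral of $U$ over any initial or final segment of a trap is nonnegative. So if $y<y'$ do not lie in the same trap, then $\int_y^{y'}U\ge y'-y-C$, where $C$ is the total length of the traps. If both lie in the $j$th trap, the integral is at least $-L_j^2/2$, and it is nonnegative when $y'\le x_j$. Lemma 4 gives, for $x\ge1$,

$$E_\vartheta\tau_x\lesssim x+\sum_{j:\,x_j<x}(L_j/n_j)^2\exp(\mu L_j^2/\sigma).$$

Now $\exp(L_j^2)=(n_j^2T_{n_j})^{1+o(1)}$. Hence for each $\eta>0$ there is a neighbourhood of $\vartheta_0$ on which

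$$E_\vartheta\tau_x\lesssim x+\sum_{j:\,x_j<x}T_{n_j}^{1+\eta}. \tag{15}$$

The sum is of the order of its last term.

*Step 2: attainability.* The case $\alpha=0$ is covered by Theorem 2(ii). Otherwise let $0<\alpha'<\alpha$, $x=T_n^{\alpha'}$ and $\vartheta_n\to\vartheta_0$. If $x_j<x$, then $T_{n_j}\le T_n^{\alpha'/\alpha}$. So (15) with small $\eta$ gives $E_{\vartheta_n}\tau_x=o(T_n)$.

For large $n$, the interval $[x/4,x]$ meets at most one trap. It therefore contains a trap-free interval of length $x/4$, with midpoint $y$, say. Let $t_*$ be the first sampling time at which $X\ge y$. With probability tending to one, $X$ stays in that interval during $[\tau_y,\tau_y+x/10]\subset[0,T_n]$, and $t_*\le\tau_y+x/20$.

On this event, the $\lfloor x/(20h)\rfloor$ increments of $X$ after the stopping time $t_*$ coincide with those of $\mu_nt+\sqrt{\sigma_n}W_t$. The latter are independent $\mathcal N(\mu_nh,\sigma_nh)$ variables. Their sample variance, divided by $h$, attains the rate $\sqrt{T_n^{\alpha'}/h}$.

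*Step 3: observations inside a trap.* From now on $n=n_j$ and $j\to\infty$. Write $L=L_j$ and

$$N=\lceil jx_j/h\rceil=n^{o(1)}\,T_n^\alpha/h .$$

Then $N<n$ for large $j$. For small $\delta\ge0$ put $\vartheta^\delta=(1+\delta,1+\delta)$. This parameter describes the $\vartheta_0$-process run at speed $1+\delta$. All estimates below are uniform in $\delta$.

Choose $\eta$ with $(1-\nu)(1+\eta)\le1$. Then (15) gives $E\tau_{x_j}\lesssim x_j$, so $\tau_{x_j}\le t_N$ with probability tending to one.

After $\tau_{x_j}$, and in the time scale $u=(1+\delta)n^2(t-\tau_{x_j})$, the process $Z=n(X-x_j)$ solves $\mathrm dZ=-Z\,\mathrm du+\mathrm dB$ until $|Z|=L$. The function $f(z)=\exp\{(1-1/L)z^2\}$ satisfies

$$\tfrac12f''-zf'=(1-1/L)(1-2z^2/L)f\le e^{L/2}.$$

By optional stopping, the probability that $|Z|$ reaches $L$ before $u=2n^2T_n$ is at most

$$(1+2n^2T_ne^{L/2})\,e^{-L^2+L}=e^{-L^2+L}+2e^{-L/2}\to0 .$$

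So, with probability tending to one, $n|X_t-x_j|<L$ on $[\tau_{x_j},T_n]$. On this event, $X$ agrees on $[t_N,T_n]$ with the corresponding Ornstein–Uhlenbeck process started from $X_{t_N}$ and driven by the same $W$.

The rescaled samples of that process form a Gaussian autoregression with coefficient $\phi=e^{-(1+\delta)n^2h}\le e^{-n}$ and stationary law $\mathcal N(0,1/2)$. For a starting point in $[-L,L]$, their relative entropy with respect to independent stationary draws is $O(n\phi^2L^2)\to0$. Let $P_\delta^{[N]}$ be the law of $(X_{t_i})_{i\le N}$ under $\vartheta^\delta$. We have shown that

$$\Big\|P^n_{\vartheta^\delta}-P^{[N]}_\delta\otimes\mathcal N\big(x_j,1/(2n^2)\big)^{\otimes(n-N)}\Big\|_{\rm TV}\to0. \tag{16}$$

The second factor does not depend on $\delta$.

*Step 4: the first $N$ observations.* Replace $U$ by $\tilde U=U1_{(-\infty,\,x_j+L/n]}$. By Step 3, this changes $P_\delta^{[N]}$ by $o(1)$ in total variation. The function

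$$s(x)=\int_0^x\exp\Big(-2\int_0^y\tilde U\Big)\mathrm dy$$

is a bijection of $\mathbb R$ that does not depend on $\delta$. In the modified model, $Y=s(X)$ solves

$$\mathrm dY=\sqrt{1+\delta}\;\tilde V(Y)\,\mathrm dW,\qquad \tilde V=s'\circ s^{-1}.$$

We have $\tilde V\le3$ on $[-1,1]$, and

$$\log\frac1{\inf\tilde V}\le2\Big(x_j+\sum_{3\le l\le j}L_l^2\Big)\lesssim N .$$

Theorem 1, applied to $N$ observations of this driftless model, bounds the squared Hellinger distance by a constant times $\delta^2N$. With (16), we obtain

$$\|P^n_{\vartheta_0}-P^n_{\vartheta^\delta}\|_{\rm TV}\lesssim\delta\sqrt N+o(1).$$

If $\xi>\{\nu+\alpha(1-\nu)\}/2$ and $\delta=3Kn^{-\xi}$, the right side tends to zero along $n=n_j$, for every $K$. By Lemma 1, $n^\xi$ is not attainable. □

## Appendix A: Reduction to smooth coefficients

We fix $n$ and deduce (3) from the smooth case. We may assume $V>0$.

First replace $(U,V)$ by $(0,v_*)$ outside $[-R,R]$. The laws agree up to the exit time from this interval. By non-explosion, both sides of (3) converge as $R\to\infty$. So we may assume that $U$ and $V$ are bounded and that $U$ has compact support.

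Next let $U_j$ and $V_j$ be mollifications with a nonnegative kernel of shrinking support. They belong to $C_b^\infty$, are uniformly bounded, and converge almost everywhere. Also $V_j\ge v_*$ everywhere, and $V_j\le v^*$ on $[-3/4,3/4]$ for large $j$.

For a given parameter, let $a_j=\sigma V_j^2$, and let $s_j$ be the scale function with $s_j(0)=0$ and $s_j'(0)=1$. Then $s_j'\to s'$ uniformly, and these derivatives are bounded above and away from zero. Take a Brownian motion $B$ with local times $\ell_u^y$, and put

$$A_j(u)=\int\frac{\ell_u^{s_j(y)}}{s_j'(y)a_j(y)}\,\mathrm dy .$$

The solution with coefficients $(U_j,V_j)$, and its information, are realized by

$$X^j_t=s_j^{-1}\big(B_{A_j^{-1}(t)}\big),\qquad I_n^j=\int\frac{U_j^2(y)}{V_j^2(y)}\,\frac{\ell^{s_j(y)}_{A_j^{-1}(T)}}{s_j'(y)a_j(y)}\,\mathrm dy .$$

The same formulas without $j$ hold for $(U,V)$; see Karatzas and Shreve (1991, Sect. 5.5).

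Local time is jointly continuous and has compact support in space. So dominated convergence gives $A_j\to A$ almost surely, where $A$ is continuous and strictly increasing to infinity. Consequently $X^j_{t_i}\to X_{t_i}$ for each $i$, and $I_n^j\to I_n$, almost surely.

Thus the right side of (3) converges, and the laws of the sample converge weakly under both $\vartheta$ and $\vartheta'$. The Hellinger distance is jointly lower semicontinuous under weak convergence, so (3) passes to the limit. □
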